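# How Many Guessing Functions Suffice? A Covering Analysis of Mismatched Guesswork

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guessing optimally under every distribution on $n$ symbols requires all $n!$ guessing functions. We ask for the least number $N(n,D)$ that suffices when $D$ additional expected guesses are tolerated. If $nD\to\infty$ and $D/n\to0$, we show that $N(n,D)^{1/n}\sim\sqrt{n/(4\pi D)}$. In particular, tolerating one additional guess asymptotically halves the number of bits needed to describe a distribution to a guesser. We also give non-asymptotic upper and lower bounds in terms of a single-letter mutual information problem. They determine the growth rate of $N(n,D)$ when $D/n$ is constant, and they give $\ln N(n,n/2-s)\sim2s^3/n^2$ when $(n^2\ln n)^{1/3}\ll s\ll n$.

## I. Introduction

Suppose that a symbol $X$ is drawn from a distribution $p$ on $\{1,\dots,n\}$ and must be found by trying candidates one at a time. A guessing function $G$ is a permutation which records the trial at which each symbol is tried, and its guesswork is $\mathbb E_p[G]=\mathbb E[G(X)]$ [1], [2]. An optimal function $G_p$ tries likelier symbols first. Any other function incurs the cost of mismatch
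$$\Delta_p(G)=\mathbb E_p[G]-\mathbb E_p[G_p].$$
Mariona, Esfahanizadeh, D'Oliveira, and Médard [3] identified this cost with a probability-weighted Kendall tau divergence.

We study the covering problem for this divergence. Let $N(n,D)$ be the size of the smallest set of guessing functions which contains, for every $p$, a function of cost at most $D$. Someone who knows $p$ must send $\lceil\log_2N(n,D)\rceil$ bits to bring a guesser within $D$ guesses of optimal.

There are two main results. The first is a pair of non-asymptotic bounds on $\ln N(n,D)$ in terms of a single-letter rate function, which match to first order when $D/n$ is a constant in $(0,1/2)$. The second is the law
$$\ln N(n,D)=\frac n2\ln\frac{n}{4\pi D}+o(n)\qquad(nD\to\infty,\ D/n\to0),$$
which we also extend to each fixed moment $\rho\ge1$. Thus the first additional guess saves half of the roughly $n\log_2n$ bits in a ranking, while reducing the description to $o(n)$ bits costs about $n/2$ guesses.

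### A. Related Work

It is shown in [3] that if $q$ is within total variation distance $\epsilon$ of $p$, then some optimal function for $q$ has cost at most $2(n-1)\epsilon$, and that this is sharp for $\epsilon\le1/n$. Applied to a net of the simplex, this bound gives covers of size roughly $(n/D)^n$. Covering codes for permutations in the Chebyshev metric [4], [5] give the same order for $D\ge1$. The correct answer is roughly the square root of this size.

The best earlier upper bound that we know of comes from convex geometry. Naszódi, Nazarov, and Ryabogin [6] proved that, for $\epsilon<1/2$, a convex body $K\subset\mathbb R^m$ with centroid at the origin satisfies $(1-\epsilon)K\subset P\subset K$ for a polytope $P$ with $e^{O(m)}\epsilon^{-(m-1)/2}$ vertices. Taking $K$ to be the permutohedron and applying Carathéodory's theorem gives $N(n,D)\le e^{O(n)}(n/D)^{n/2}$ for $D<(n-1)/4$. We determine the factor $e^{O(n)}$ up to $e^{o(n)}$ when $nD\to\infty$, with a matching converse. When $D$ is proportional to $n$, this factor is the whole question.

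Guessing over a family of sources [7] and guessing from compressed side information [8] have been studied through the logarithms of guesswork moments, a scale which does not resolve our additive cost. Short descriptions of distributions have also been studied under relative entropy [9], mutual information loss [10], and the approximation ratio of binary search [11].

Several of our tools have established precedents. A loss that is inverse quadratic in the number of priority classes appears in Wilson's work on rationing [12]. Counting permutations through the entropy of measures with uniform marginals is the subject of the permuton variational principle [13]. Lemma 4 is a permanent bound of the kind found in [14], proved by Radhakrishnan's method [15].

Section II fixes notation, and Section III reduces covering to counting permutations. Sections IV and V prove the two main results. Section VI describes the ranges that remain open.

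## II. Preliminaries

Throughout, $n\ge2$, $D>0$, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. Entropy $H$ and mutual information $I$ are in nats. For a random variable $Z$ in a unit cube, $\mathrm{KL}(Z)$ is the relative entropy of its law with respect to the uniform law.

**Definition 1.** A set $\mathcal C$ of guessing functions is a *$D$-cover* if $\min_{G\in\mathcal C}\Delta_p(G)\le D$ for every distribution $p$ on $[n]$. The least size of a $D$-cover is $N(n,D)$.

**Definition 2.** The *$k$th cut* of a permutation $\sigma$ is
$$S_k(\sigma)=\bigl|\{(i,j):i\le k<j,\ \sigma(i)>\sigma(j)\}\bigr|.$$
The *ball* $B(n,D)$ consists of the permutations of $[n]$ with $S_k\le kD$ for all $k\in[n]$.

Since $\sigma(i)$ counts the indices $j$ with $\sigma(j)\le\sigma(i)$, and as many elements enter $[k]$ as leave it,
$$S_k(\sigma)=\sum_{i\le k}(\sigma(i)-i)=\sum_{i\le k}(\sigma(i)-k)_++\sum_{j>k}(k-\sigma(j))_+.\tag{1}$$
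Cuts are local. If $\sigma$ preserves each part of a partition of $[n]$ into intervals, and $k$ lies in the part $(a,b]$, then $S_k(\sigma)$ is the $(k-a)$th cut of the permutation induced on that part.

Suppose that $p_1\ge\dots\ge p_n$, and set $p_{n+1}=0$. Summation by parts gives
$$\Delta_p(\sigma)=\sum_{k=1}^nw_k\frac{S_k(\sigma)}k,\qquad w_k=k(p_k-p_{k+1}).\tag{2}$$
This is the weighted Kendall tau formula of [3, Theorem 1], with each weight $p_i-p_j$ split into consecutive gaps. As $p$ ranges over the non-increasing distributions, $w$ ranges over all distributions on $[n]$. Hence $B(n,D)$ is exactly the set of guessing functions which cost at most $D$ under every non-increasing $p$.

**Example 1.** If $D<1/\binom n2$, then $N(n,D)=n!$, because under each relabeling of $p_i=(n-i)/\binom n2$ only the optimal function is acceptable. If $D\ge(n-1)/2$, then $N(n,D)\le2$, because one of $G$ and $n+1-G$ always has guesswork at most $(n+1)/2$.

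## III. Covers and Balls of Permutations

The first two lemmas show that a large ball gives a small cover, and that a small cover gives a high-entropy permutation which lies in the ball on average.

**Lemma 1.** $N(n,D)\le n^2\,n!/|B(n,D)|$.

*Proof:* Let $\alpha=|B(n,D)|/n!$, and draw $M=\lceil\alpha^{-1}\ln n!\rceil\le n^2/\alpha$ independent uniform guessing functions. For a fixed permutation $\tau$, the probability that no drawn $G$ has $G\circ\tau^{-1}\in B(n,D)$ is $(1-\alpha)^M<1/n!$. Some draw therefore works for every $\tau$. Taking $\tau=G_p$ and using (2) shows that this draw is a $D$-cover. ∎

**Lemma 2.** There is a random permutation $\sigma$ of $[n]$ such that
$$H(\sigma)\ge\ln n!-\ln N(n,D),\qquad \mathbb E[S_k(\sigma)]\le kD\quad\text{for all }k.$$

*Proof:* Let $\mathcal C$ be a smallest $D$-cover. The laws which satisfy the entropy inequality form a compact convex set $\mathcal K$.

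Fix a distribution $w$, and let $p$ correspond to it in (2). For a uniform permutation $\tau$, choose $G=G(\tau)\in\mathcal C$ of cost at most $D$ under the distribution $x\mapsto p_{\tau(x)}$. Then $\sigma=G\circ\tau^{-1}$ satisfies $\Delta_p(\sigma)\le D$. The pair $(\sigma,G)$ determines $\tau$, so the law of $\sigma$ lies in $\mathcal K$. Thus
$$\max_w\ \min_{\mathcal K}\ \sum_kw_k\frac{\mathbb E[S_k]}k\le D.$$
The objective is bilinear, and the minimax theorem gives a single law which works for all $w$. ∎

A $D$-cover can be used to compress any side information $Y$ about $X$ to $N(n,D)$ values, while adding at most $D$ to the conditional guesswork. Conversely, the proof of Lemma 2 only needs the cost to be at most $D$ on average over $Y=\tau$. Our lower bounds therefore also apply to this compression problem, for the worst joint law of $(X,Y)$.

We next give an explicit cover which already exhibits the square root.

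**Proposition 1.** The ranks $[n]$ can be partitioned into $t\le2\lceil\sqrt{n/D}\rceil$ intervals, called *tiers*, such that every permutation preserving the tiers lies in $B(n,D)$. Consequently, $|B(n,D)|\ge n!/t^n$ and $N(n,D)\le t^n$.

*Proof:* If $k$ lies in the tier $(a,b]$, then
$$\frac{S_k}k\le\frac{(k-a)(b-k)}k=a+b-k-\frac{ab}k\le(\sqrt b-\sqrt a)^2.\tag{3}$$
If the tier is a singleton, then $S_k=0$. Starting from $a_0=0$, we may therefore use the endpoints
$$a_{j+1}=\max\{a_j+1,\lfloor(\sqrt{a_j}+\sqrt D)^2\rfloor\},$$
truncating the last one at $n$. Every two steps increase $\sqrt{a_j}$ by more than $\sqrt D$, which gives the bound on $t$.

If the tier sizes are $n_j$, then $n!/\prod_jn_j!\le t^n$. This bounds $|B(n,D)|$. One guessing function for each assignment of symbols to tiers forms a cover. ∎

**Example 2.** Let the tiers end at the ranks $1,4,9,16,\dots$. By (3), a guesser who is told only the tier of each symbol, and who orders each tier arbitrarily, is within one guess of optimal under every distribution.

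## IV. Covers and a Rate Function

When $D$ is comparable to $n$, it is natural to rescale the true rank and the guessed rank of a symbol to the unit interval.

**Definition 3.** For $d>0$, a pair $(U,V)$ is *$d$-admissible* if $U$ and $V$ are each uniform on $[0,1]$ and
$$\mathbb E[(V-U)\mathbb 1\{U\le t\}]\le dt\quad\text{for all }t\in[0,1].$$
The *rate function* $R(d)$ is the infimum of $I(U;V)$ over $d$-admissible pairs.

The function $R$ is finite, since $U$ and $V$ may be drawn independently from a common random cell among $\lceil1/d\rceil$ equal cells. It is convex, since $I(U;V)=\mathrm{KL}(U,V)$ and the constraints are linear in the joint law. It is therefore continuous on $(0,\infty)$. Independent variables show that $R(d)=0$ for $d\ge1/2$.

**Theorem 1.** For all $n\ge2$ and $D>0$,
$$\ln N(n,D)\ge nR\Bigl(\frac{D+1}n\Bigr).\tag{4}$$
If $L=\lceil(n^2\ln n)^{1/3}\rceil$ and $D>2L$, then
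$$\ln N(n,D)\le(n+2)R\Bigl(\frac{D-2L}n\Bigr)+5\ln n.\tag{5}$$
In particular, $n^{-1}\ln N(n,dn)\to R(d)$ for every fixed $d>0$.

*Proof:* For (4), take $\sigma$ from Lemma 2. Let $\xi_1<\dots<\xi_n$ be the order statistics of $n$ independent uniform variables, independent of $\sigma$, and put $V_i=\xi_{\sigma(i)}$. The density of $(V_1,\dots,V_n)$ at a point with rank vector $\tau$ is $n!\,\mathbb P(\sigma=\tau)$. Superadditivity of relative entropy with respect to a product measure gives
$$\sum_i\mathrm{KL}(V_i)\le\mathrm{KL}(V_1,\dots,V_n)=\ln n!-H(\sigma)\le\ln N(n,D).$$
Let $U$ be an independent uniform variable, and set $J=\lceil nU\rceil$ and $V=V_J$. Then $V$ is uniform, being a randomly chosen sample point, and $nI(U;V)=\sum_i\mathrm{KL}(V_i)$.

The function $F(t)=\mathbb E[(V-J/n)\mathbb 1\{U\le t\}]$ is linear between consecutive multiples of $1/n$. Since $\mathbb E[V_i]=\mathbb E[\sigma(i)]/(n+1)$,
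$$F(k/n)\le\mathbb E[S_k]/n^2\le(D/n)(k/n).$$
Hence $F(t)\le Dt/n$ for all $t$. As $J/n-U\le1/n$, the pair $(U,V)$ is $(D+1)/n$-admissible. This proves (4).

For (5), let $(U,V)$ be $(D-2L)/n$-admissible, with finite mutual information $I$. Draw independent variables $V_1,\dots,V_n$, where $V_i$ has the law of $V$ given $\lceil nU\rceil=i$, and let $\sigma$ be their rank vector. By data processing,
$$\ln n!-H(\sigma)\le\sum_i\mathrm{KL}(V_i)\le nI.\tag{6}$$
If $(U',V')$ is an independent copy of $(U,V)$ and $t=k/n$, then
$$\begin{aligned}\mathbb E[S_k]&=n^2\,\mathbb P(U\le t<U',\ V>V')\\&=n^2\bigl(\mathbb E[V\mathbb 1\{U\le t\}]-t^2/2\bigr)\le k(D-2L).\end{aligned}$$

Changing $V_i$ changes $S_k$ by at most $c_i$, where $c_i=n-k$ for $i\le k$ and $c_i=k$ otherwise. Thus $\sum_ic_i^2\le kn^2$. McDiarmid's inequality [16] bounds the probability of exceeding the mean by $x$ by $\exp(-2x^2/\sum_ic_i^2)$. For $k\ge L$, it gives
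$$\mathbb P\bigl(S_k>k(D-L)\bigr)\le e^{-2kL^2/n^2}\le n^{-2}.$$
Let $A$ be the set of permutations with $S_k\le k(D-L)$ for all $L\le k\le n$. Then $\mathbb P(\sigma\in A)\ge1-1/n$. Applying data processing to the indicator of $A$ in (6) yields
$$(1-1/n)\ln\frac{n!}{|A|}-\ln2\le nI,$$
and so $\ln(n!/|A|)\le(n+2)I+2\ln2$.

It remains to control the cuts with $k<L$, where we note that $L\le n$. For $\sigma\in A$, the mean $m$ of $\sigma(1),\dots,\sigma(L)$ is at most $(L+1)/2+D-L\le D$. Rotate these $L$ entries so that they begin just after a maximum of the partial sums of $\sigma(i)-m$. Every prefix of the rotated entries has mean at most $m$, so now $S_k\le kD$ for $k<L$. The other cuts are unchanged.

This defines a map from $A$ to $B(n,D)$ which is at most $L$-to-one. Lemma 1 gives
$$\ln N(n,D)\le(n+2)I+2\ln2+\ln L+2\ln n,$$
and (5) follows on taking the infimum. The final assertion follows from the continuity of $R$. ∎

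The additive error in (5) is only logarithmic, so the theorem also describes covers of subexponential size. For this we need the behavior of $R$ near $1/2$.

**Lemma 3.** For $0<\eta<1/2$, we have $R(1/2-\eta)\ge2\eta^3$. As $\eta\to0$, we have $R(1/2-\eta)=2\eta^3+O(\eta^4)$.

*Proof:* Write $g(u)=1/2-\mathbb E[V\mid U=u]$. Admissibility says that $\int_0^t(g(u)-\eta+u)\,du\ge0$ for all $t$. Integrating over $t\in[0,\eta]$ gives
$$\int_0^\eta(\eta-u)g(u)\,du\ge\int_0^\eta(\eta-u)^2\,du=\eta^3/3,$$
so $\int_0^1g^2\ge\eta^3/3$ by Cauchy–Schwarz.

A uniform variable $Z$ satisfies $\mathbb E[e^{\lambda(1/2-Z)}]=\sinh(\lambda/2)/(\lambda/2)\le e^{\lambda^2/24}$. By the variational formula for relative entropy, a law on $[0,1]$ with mean $1/2-g$ has relative entropy at least $\sup_\lambda(\lambda g-\lambda^2/24)=6g^2$. Hence $I(U;V)\ge6\int g^2\ge2\eta^3$.

For the upper bound, let $\theta=1-\sqrt{1-2\eta}$ and $g(u)=(\theta-u)_+-\theta^2/2$. Then $\int g=0$, $g(u)\ge\eta-u$, and $\int g^2=\eta^3/3+O(\eta^4)$. For small $\eta$, the function $1+12g(u)(1/2-v)$ is a density with uniform marginals and conditional mean $1/2-g(u)$, so it is admissible. Expanding $(1+x)\ln(1+x)$ shows that its mutual information is $(6+O(\eta))\int g^2$. ∎

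**Corollary 1.** If $s/n\to0$ and $s/(n^2\ln n)^{1/3}\to\infty$, then
$$\ln N(n,n/2-s)\sim2s^3/n^2.$$

*Proof:* Apply Lemma 3 in (4) and (5), using $L=o(s)$ and $\ln n=o(s^3/n^2)$. ∎

Informally, one bit about $p$ reduces the worst-case cost to about $n/2$, as in Example 1. In the range of Corollary 1, a description of $b$ nats saves only about $(n^2b/2)^{1/3}$ further guesses.

## V. Covers and a Square-Root Law

The shifts in $D$ in Theorem 1 are too large for a tolerance such as $D=1$. We treat small tolerances by working with permutations directly. The next lemma supplies the converse.

**Lemma 4.** Let $b(i,j)\ge0$ and $u_i\ge0$ satisfy $\sum_je^{-b(i,j)}\le1+u_i$ for all $i\in[n]$. Every random permutation $\sigma$ satisfies
$$H(\sigma)\le\mathbb E\sum_ib(i,\sigma(i))+\sum_i\int_0^1\ln(1+tu_i)\,dt.$$

*Proof:* Put $A_{ij}=e^{-b(i,j)}$. Given distinct numbers $t_1,\dots,t_n$, visit the rows in decreasing order of $t_i$. Assign to row $i$ an unused column $j$, with probability proportional to $A_{ij}$. This procedure produces a given permutation $\sigma$ with probability $\prod_iA_{i\sigma(i)}/Z_i$, where $Z_i=\sum_{l:\,t_l\le t_i}A_{i\sigma(l)}$. Since entropy is at most cross-entropy,
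$$H(\sigma)\le\mathbb E\sum_ib(i,\sigma(i))+\sum_i\mathbb E[\ln Z_i].$$
Now average over independent uniform $t_i\in[0,1]$, independent of $\sigma$. We have
$$\mathbb E[Z_i\mid\sigma,t_i]=(1-t_i)A_{i\sigma(i)}+t_i\sum_jA_{ij}\le1+t_iu_i,$$
and Jensen's inequality completes the proof. ∎

For the upper bound, we count permutations whose displacements are approximately Gaussian. The details are in Appendix A.

**Lemma 5.** Let $Q(m,s)$ be the number of permutations of $[m]$ with $S_k\le s$ for all $k$. If $s\to\infty$ and $s/m^2\to0$, then
$$\frac1m\ln Q(m,s)\ge\frac12\ln\frac{4\pi s}e-o(1).$$

**Theorem 2.** Along any sequence of pairs $(n,D)$ with $nD\to\infty$ and $D/n\to0$,
$$\frac1n\ln N(n,D)=\frac12\ln\frac n{4\pi D}+o(1).$$

*Proof:* Put $W=\sqrt{4\pi nD}$, so that the claimed main term is $\ln(n/W)$.

For the lower bound, take $\sigma$ from Lemma 2 and define
$$\beta(i,j)=j\ln(j/i)-j+i.$$
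Because $\sigma$ is a permutation, summation by parts gives
$$\sum_i\beta(i,\sigma(i))=\sum_i(\sigma(i)-i)\ln\frac ni=\sum_{k<n}S_k(\sigma)\ln\Bigl(1+\frac1k\Bigr).\tag{7}$$
The expectation of (7) is at most $nD$.

Taylor's theorem gives $\beta(i,j)\ge(j-i)^2/(2\max\{i,j\})$. Therefore $\beta(i,j)\le z$ implies
$$-\sqrt{2iz}\le j-i\le\sqrt{2iz}+2z.$$
With $\lambda=1/(2D)$, it follows that
$$\sum_{j\ne i}e^{-\lambda\beta(i,j)}\le\int_0^\infty\lambda e^{-\lambda z}\bigl(2\sqrt{2iz}+2z\bigr)dz=\sqrt{4\pi Di}+4D.$$
Lemma 4 with $b=\lambda\beta$ now gives, for every $n$ and $D$,
$$\ln N(n,D)\ge\ln n!-\frac n2-\sum_{i=1}^n\int_0^1\ln\Bigl(1+t\bigl(\sqrt{4\pi Di}+4D\bigr)\Bigr)dt.\tag{8}$$

The hypotheses imply that $(1+4D)/W\to0$. For each fixed $\epsilon>0$, the sum in (8), divided by $n$, is therefore at most
$$\ln W+\int_0^1\!\!\int_0^1\ln(\epsilon+t\sqrt x)\,dt\,dx+o(1).$$
The double integral decreases to $-3/2$ as $\epsilon\downarrow0$. Since $\ln n!\ge n\ln n-n$, we obtain $n^{-1}\ln N(n,D)\ge\ln(n/W)-o(1)$.

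For the upper bound, fix an integer $K\ge2$ and let $c_j=\lceil jn/K\rceil$. Split $[n]$ into the blocks $(c_j,c_{j+1}]$ for $0\le j<K$. Their lengths are $m_j=n/K+O(1)$.

On block $0$, use any permutation in $B(m_0,D)$. Eventually $m_0\ge D$, and then Proposition 1 provides at least $(\sqrt{m_0D}/(4e))^{m_0}$ choices. On block $j\ge1$, use any permutation with all cuts at most $s_j=Dc_j$. Lemma 5 applies because $s_j\to\infty$ and $s_j/m_j^2\to0$.

By locality, every resulting permutation lies in $B(n,D)$. Since $\sum_jm_j=n$,
$$\frac1n\ln|B(n,D)|\ge\frac12\ln(nD)-\frac{\ln(4e\sqrt K)}K+\frac1{2K}\sum_{j=1}^{K-1}\ln\frac{4\pi j}{eK}-o(1).$$
The terms involving $K$ tend to $\frac12\ln(4\pi)-1$ as $K\to\infty$. Hence $n^{-1}\ln|B(n,D)|\ge\ln W-1-o(1)$. Lemma 1 and Stirling's formula give $n^{-1}\ln N(n,D)\le\ln(n/W)+o(1)$. ∎

The proof identifies both the hard distributions and the way to cover them. By (7), the converse only needs the relabelings of $p_i\propto\ln(n/i)$. The matching construction displaces the symbol of rank $k$ by an approximately Gaussian amount with variance $2Dk$. The encoder in Lemma 1 sees only $G_p$, so knowing the probabilities in addition to their order saves only $o(n)$ bits in this range.

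Theorem 2 also determines how much of $p$ has to be sorted.

**Corollary 2.** Consider deterministic algorithms which access $p$ only through tests of the form $p_i\ge p_j$ and always output a guessing function of cost at most $D$. If $nD\to\infty$ and $D/n\to0$, the optimal worst-case number of tests is $(1+o(1))\frac n2\log_2(n/D)$.

*Proof:* The possible outputs form a $D$-cover, so at least $\log_2N(n,D)$ tests are needed. Conversely, the algorithm of [17] partitions $n$ elements into consecutive rank classes of prescribed sizes $n_j$ with $\Lambda+o(\Lambda)+O(n)$ comparisons, where $\Lambda=\sum_jn_j\log_2(n/n_j)$. Break ties by index and apply it to the tiers of Proposition 1. For these, $\Lambda\le n\log_2t\le\frac n2\log_2(n/D)+O(n)$. ∎

For every fixed $D>0$, this is asymptotically half the number of comparisons needed to sort.

Higher moments change only the constant in Theorem 2. Let $N_\rho(n,D)$ be defined as in Definition 1, with the requirement
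$$\mathbb E_p[G^\rho]-\mathbb E_p[G_p^\rho]\le\rho n^{\rho-1}D.$$
Appendix B proves the following extension.

**Theorem 3.** For fixed $\rho\ge1$, if $nD\to\infty$ and $D/n\to0$, then
$$\frac1n\ln N_\rho(n,D)=\frac12\ln\frac n{4\pi D}-\frac{\rho-1}2+o(1).$$

## VI. Conclusions and Future Work

We determined $\ln N(n,D)$ to first order whenever $D\gg1/n$ and $n/2-D\gg(n^2\ln n)^{1/3}$. Across this range, the cuts of a permutation reduce a requirement on all distributions to $n$ linear constraints, and the size of the best cover is governed by an entropy maximization under those constraints.

Both ends of the range need further work. For $D=O(1/n)$, we have not determined the saving $\ln(n!/N(n,D))$. Closer to $n/2$, covers have polynomial size and the logarithmic error in (5) matters. Our sharp upper bounds also use random covers, and it would be useful to attain the constant $4\pi$ with an efficient encoder.

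## References

[1] J. L. Massey, "Guessing and entropy," in *Proc. IEEE ISIT*, 1994, p. 204.

[2] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, pp. 99–105, 1996.

[3] A. Mariona, H. Esfahanizadeh, R. G. L. D'Oliveira, and M. Médard, "A non-asymptotic analysis of mismatched guesswork," arXiv:2305.03850.

[4] D. Wang, A. Mazumdar, and G. W. Wornell, "Compression in the space of permutations," arXiv:1406.7435.

[5] F. Farnoud, M. Schwartz, and J. Bruck, "Rate-distortion for ranking with incomplete information," arXiv:1401.3093.

[6] M. Naszódi, F. Nazarov, and D. Ryabogin, "Fine approximation of convex bodies by polytopes," *Amer. J. Math.*, vol. 142, 2020.

[7] R. Sundaresan, "Guessing under source uncertainty," arXiv:cs/0603064.

[8] R. Graczyk, A. Lapidoth, N. Merhav, and C. Pfister, "Guessing based on compressed side information," arXiv:2106.13341.

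[9] A. Adler, J. Tang, and Y. Polyanskiy, "Efficient representation of large-alphabet probability distributions," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, 2022.

[10] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1701.02119.

[11] N. Megow, C. Stein, and J. Verschae, "Distributionally robust search: The power of information and the limits of moments," arXiv:2611.04559.

[12] R. Wilson, "Efficient and competitive rationing," *Econometrica*, vol. 57, 1989.

[13] R. Kenyon, D. Král', C. Radin, and P. Winkler, "Permutations with fixed pattern densities," arXiv:1506.02340.

[14] G. W. Soules, "New permanental upper bounds for nonnegative matrices," *Linear Multilinear Algebra*, vol. 51, 2003.

[15] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, 1997.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

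[17] K. Kaligosi, K. Mehlhorn, J. I. Munro, and P. Sanders, "Towards optimal multiple selection," in *Proc. ICALP*, 2005.

## Appendix A: Proof of Lemma 5

We divide $[m]$ into short cells and prescribe how many elements move between each pair of cells.

*Proof:* Fix a symmetric distribution $\mu$ on $\{-r,\dots,r\}$ with rational masses and standard deviation $\nu$. Let $\ell$ be the largest multiple of a fixed common denominator of these masses such that $\ell\le\sqrt{2s}/(\nu+3)$. Then $\ell\sim\sqrt{2s}/(\nu+3)$, and both $\ell$ and $M=\lfloor m/\ell\rfloor$ tend to infinity.

Split $[m]$ into $M$ consecutive cells of length $\ell$, followed by a remainder of length $h<\ell$. Set $A_{ab}=\ell\mu(b-a)$ for distinct $a,b\in[M]$, and choose $A_{aa}$ so that each row sums to $\ell$. This is a symmetric matrix of nonnegative integers. Consider the permutations which send exactly $A_{ab}$ elements of cell $a$ into cell $b$, for all $a,b$, and act arbitrarily on the remainder.

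We first bound their cuts. Suppose that $k$ lies in cell $c$. An element $i\le k$ of cell $c-u$ which moves forward by $x$ cells contributes to $\sum_{i\le k}(\sigma(i)-k)_+$ only if $0\le u\le x$. Its contribution is then at most $\ell(x-u+1)$. The elements with $x=0$ contribute at most $\ell^2$ in total. For each $x\ge1$, the total is at most $\ell^2\mu(x)(x+1)(x+2)/2$.

The last sum in (1) obeys the same bounds. By the symmetry of $\mu$,
$$S_k\le\ell^2\Bigl(2+\sum_{x\ge1}\mu(x)(x+1)(x+2)\Bigr)\le\ell^2\Bigl(2+\frac{\nu^2+3\nu+2}2\Bigr)\le s.$$
If $k$ lies in the remainder, then $S_k\le\ell^2\le s$.

The number of these permutations is
$$h!\,(\ell!)^M\prod_{a=1}^M\binom{\ell}{A_{a1},\dots,A_{aM}}.$$
All but at most $2r$ of the multinomial coefficients equal $\ell!/\prod_x(\ell\mu(x))!=e^{\ell(H(\mu)+o(1))}$, and the others are at least $1$. Also, $\ell!\ge(\ell/e)^\ell$ and $h!\ge(\ell/e)^he^{-\ell}$. Therefore
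$$\begin{aligned}\frac1m\ln Q(m,s)&\ge\ln\ell-1+H(\mu)-o(1)\\&=\tfrac12\ln(2s)-1+H(\mu)-\ln(\nu+3)-o(1).\end{aligned}$$

Finally, round a centered Gaussian of variance $\kappa^2$ to the nearest integer. The result has standard deviation at most $\kappa+1/2$. Its entropy is at least $\frac12\ln(2\pi e\kappa^2)$, because a density on a unit interval has nonpositive differential entropy. Symmetric truncation and rational approximation change both quantities by arbitrarily little. Taking $\kappa$ large, we can make $H(\mu)-\ln(\nu+3)$ exceed any given number below $\frac12\ln(2\pi e)$. The lemma follows. ∎

## Appendix B: Proof of Theorem 3

Let $\psi(y)=y^\rho/(\rho n^{\rho-1})$, so that $\psi'(y)=(y/n)^{\rho-1}$, and define
$$S_k^\psi(\sigma)=\sum_{i\le k}\bigl(\psi(\sigma(i))-\psi(i)\bigr).$$
Summation by parts gives (2) for the cost $\mathbb E_p[\psi(G)-\psi(G_p)]$, with $S_k^\psi$ in place of $S_k$. Lemmas 1 and 2 therefore hold for $N_\rho$ and $S_k^\psi$ with the same proofs. We modify each half of the proof of Theorem 2.

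*Proof:* For the upper bound, suppose that $\sigma$ preserves the blocks and that $k\in(c_j,c_{j+1}]$. Write $\sigma(1),\dots,\sigma(k)$ in increasing order as $y_1<\dots<y_k$. Since $i\le y_i\le c_{j+1}$, we have $S_k^\psi\le\psi'(c_{j+1})S_k$.

As $\psi'\le1$ on $[0,n]$, block $0$ can be treated as before. On block $j\ge1$, we may now take $s_j=Dc_j/\psi'(c_{j+1})$. This increases the lower bound on the normalized logarithm of the ball size by
$$-\frac{\rho-1}{2K}\sum_{j=1}^{K-1}\ln\frac{j+1}K,$$
which tends to $(\rho-1)/2$ as $K\to\infty$.

For the lower bound, use
$$\beta(i,j)=\int_i^j\psi'(y)\ln\frac yi\,dy=i\psi'(i)f(j/i),\qquad f(x)=\int_1^xy^{\rho-1}\ln y\,dy.$$
Write $\ln(y/i)=\ln(y/n)+\ln(n/i)$. The integrals of the first term cancel when summed over a permutation. Hence $\sum_i\beta(i,\sigma(i))=\sum_{k<n}S_k^\psi\ln(1+1/k)$, and its expectation is again at most $nD$.

We have $f(x)\sim(x-1)^2/2$ as $x\to1$, and $f(x)/|x-1|$ is bounded away from zero outside each neighborhood of $1$. For every $\gamma>1$, there is thus a constant $C=C(\gamma,\rho)$ such that
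$$|x-1|\le\gamma\sqrt{2f(x)}+Cf(x)\quad\text{for all }x>0.$$
Consequently, $\beta(i,j)\le z$ implies $|j-i|\le\gamma\sqrt{2iz/\psi'(i)}+Cz/\psi'(i)$. Integrating as before, we may apply Lemma 4 with $b=\beta/(2D)$ and
$$u_i=\gamma\sqrt{4\pi Di/\psi'(i)}+4CD/\psi'(i).$$
Put $x=i/n$. For each fixed $\epsilon>0$, eventually and uniformly in $i$ and $t\in[0,1]$,
$$1+tu_i\le Wx^{1-\rho}\bigl(\epsilon+\gamma tx^{\rho/2}\bigr).$$
Take logarithms, average over $i$ and $t$, and pass to the limit along the sequence. On letting $\epsilon\downarrow0$ and $\gamma\downarrow1$, the constant $-3/2$ in the proof of Theorem 2 becomes
$$(\rho-1)-1-\frac\rho2=-\frac32+\frac{\rho-1}2.$$
This gives the matching lower bound. ∎
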